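\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fH}{f_{\mathcal{H}}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Decentralised Learning with Random Features and Cyclic Mini-Batches:\\
Optimal Rates once Local Samples Exceed the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples each agent in a network needs for Distributed Gradient Descent with Random Features to learn as accurately, and in as few iterations, as one machine holding all the data. Existing guarantees require a local sample size $m$ that is polynomial in the number of agents $n$. In the basic case, Richards, Rebeschini and Rosasco ask for $m\gtrsim n^3\tau^4$, where $\tau$ is the mixing time of the network. We show that the factor depending on $n$ disappears when agents cycle through their data in mini-batches and average their iterates at the end. Up to logarithms, every agent attains the minimax rate with high probability, using the single machine number of iterations and features, once both $m$ and that number of iterations exceed $\tau$. The result covers every capacity exponent, every attainable source exponent, and directed, random or time-varying networks. The step size does not depend on the network. We also prove that the order in which samples are visited matters: with full batches, or with mini-batches drawn with replacement, $m$ must be polynomial in $n$ on every undirected network of bounded degree.
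\end{abstract}

\section{Introduction}

In decentralised learning, $n$ agents each hold $m$ samples and exchange messages only with their neighbours. Each would like to predict as well as a machine with all $N=nm$ samples. The simplest method is Distributed Gradient Descent \cite{NO09}, which alternates a local gradient step with local averaging. For kernel regression, Random Features \cite{RR07,RR17} give the agents a shared finite set of coordinates in which to average. On one machine, gradient descent with Random Features reaches the minimax rate $N^{-2r/(2r+\gamma)}$ after
\[
T=N^{1/(2r+\gamma)}
\]
iterations \cite{CD07,CRR18}. Here $r$ measures the regularity of the target and $\gamma$ the capacity of the kernel.

Richards and Rebeschini \cite{RR19} showed that $T$ iterations also suffice on a network if $m$ is large and $2r+\gamma>2$. Richards, Rebeschini and Rosasco \cite{RRR20}, whose main theorem is our starting point, added Random Features and obtained bounds in high probability. With $\tau$ the inverse spectral gap, they assume $1/2\le r\le1$, $r+\gamma>1$, $T\gtrsim\tau$ and
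\begin{equation}\label{eq:old}
m\gtrsim \Big(\tau^{\frac{(1+\gamma)(2r+\gamma)}{2(r+\gamma-1)}}\,n^{\frac{r+1}{r+\gamma-1}}\Big)\vee\Big(\tau^{2\vee(2r+\gamma)}\,n^{\frac{2r}{\gamma}}\Big).
\end{equation}
The second term grows as the problem becomes easier, and no speed-up is obtained at $\gamma=0$. They ask how to modify the algorithm so that it benefits from regularity, and they leave stochastic gradients and stochastic communication open.

Related guarantees also need $m$ to be polynomial in $n$. The extension to robust losses by Yu, Shi and Zhou \cite{YSZ25} keeps $r+\gamma>1$ and requires, among other conditions, $m\gtrsim\tau T^{2r+\gamma/2}$. Averaging independently trained models once requires $m\gtrsim T$ in the analysis of Lin and Cevher \cite{LC20}. Bounds for decentralised stochastic optimisation, such as \cite{KLBJS20,KAK26}, control the test error when each step uses new samples. They therefore do not cover agents that take more steps than they have samples. Methods that solve a penalised training problem are discussed in Remark~\ref{rem:solvers}.

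\subsection{Contributions}

We trace the dependence on $n$ to a single cause. If an agent uses a sample again before the effect of its previous use has spread through the network, then the sample and the local iterate are correlated. The resulting bias has the same direction at every agent, so averaging does not remove it. Cycling through the data separates successive uses by a full pass. We prove that this removes the bias when a pass lasts longer than the mixing time, even if many passes are made.

\begin{itemize}
\item \textbf{Local Sample Size.} With cyclic mini-batches and final averaging, condition \eqref{eq:old} is replaced by $m\gtrsim\tau$, for all $r\ge1/2$ and $\gamma\in[0,1]$ (Theorems~\ref{thm:basic} and~\ref{thm:refined}). On an expander, logarithmically many samples per agent suffice. Each agent evaluates $O(m+T)$ single-sample gradients, against $mT$ in \cite{RRR20}.
\item \textbf{Changing Networks.} The communication matrices may be non-symmetric, random and different in every round. The network enters the hypotheses through $\tau$ and does not appear in the error bound (Theorem~\ref{thm:general}).
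\item \textbf{Separation from Other Sampling Schemes.} For the unmodified algorithm of \cite{RRR20} we recover their theorem under weaker hypotheses and on changing networks (Theorem~\ref{thm:full}). However, no analysis can remove $n$ from its sample condition. On undirected networks of bounded degree, full batches and sampling with replacement both need $m\gtrsim n^{r/(r+\gamma)}$, even with final averaging (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:setup} describes the problem and the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} outlines the argument. The appendices contain the full proofs.

\section{Setup}\label{sec:setup}

We use the statistical model of \cite{RRR20} and a more general model of communication.

\subsection{Decentralised Kernel Regression}

Let $X$ be a separable metric space and $\rho$ a distribution on $X\times\mathbb R$ with marginal $\rho_X$. The risk of a predictor is $\cE(f)=\int(f(x)-y)^2d\rho(x,y)$, and $\|\cdot\|_\rho$ is the norm of $L^2(X,\rho_X)$. The agents form a set $V$ of size $n$. Agent $v$ holds $(x_{i,v},y_{i,v})_{i=1}^m$, and all $N=nm$ samples are independent with law $\rho$.

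\subsection{Random Features}

Let $(\Omega,\pi)$ be a probability space and $\psi:X\times\Omega\to\mathbb R$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf k(x,x')=\int\psi(x,\omega)\psi(x',\omega)d\pi(\omega)$. The agents share the feature map
\[
\phi(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big),
\]
where $\omega_1,\dots,\omega_M$ are drawn from $\pi$ independently of each other and of the data.

\subsection{Distributed Gradient Descent with Cyclic Mini-Batches}

Fix a batch size $1\le b\le m$. At step $s\ge0$ each agent uses the indices $I_s=\{sb+1,\dots,sb+b\}$, read modulo $m$. Any
\[
K=\lfloor m/b\rfloor
\]
consecutive batches are disjoint. Starting from $w_{0,v}=0$, the iterates are
\begin{equation}\label{eq:alg}
w_{s+1,v}=\sum_{u\in V}(P_s)_{vu}\Big(w_{s,u}-\frac{\eta}{b}\sum_{i\in I_s}\big(\langle w_{s,u},\phi(x_{i,u})\rangle-y_{i,u}\big)\phi(x_{i,u})\Big),
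\end{equation}
where $P_s$ is supported on the links available in round $s$. Taking $b=m$ and a fixed matrix gives the algorithm of \cite{RRR20}.

After $2t$ steps, each agent averages the second half of its iterates. The agents then communicate for $K$ more rounds without taking gradient steps:
\begin{equation}\label{eq:out}
\widehat w_v=\sum_{u\in V}(P_{2t+K-1}\cdots P_{2t})_{vu}\,\frac1t\sum_{s=t}^{2t-1}w_{s,u},
\qquad \widehat f_v=\langle\widehat w_v,\phi(\cdot)\rangle .
\end{equation}
We will have $K\le t$, so there are at most $3t$ rounds. Let $J$ be the $n\times n$ matrix with all entries $1/n$.

\begin{assumption}\label{ass:net}
The matrices $P_s$ are non-negative, doubly stochastic and independent of the data and features. There is an integer $\tau\ge1$, the mixing time, with $\|P_{s+\tau-1}\cdots P_s-J\|\le1/2$ for all $s\ge0$.
\end{assumption}

For a fixed matrix $P$ with $\sigma_2=\|P-J\|<1$, one can take $\tau=\lceil1/(1-\sigma_2)\rceil$. In general, the network need not be connected in any single round. Random gossip is treated in Remark~\ref{rem:gossip}.

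\paragraph{Notation} We write $\vee$ and $\wedge$ for maximum and minimum. For a confidence level $\delta\in(0,1)$, put
\[
\Lambda=10\log(4NMt/\delta).
\]
The symbols $\lesssim,\gtrsim,\simeq$ hide powers of $\Lambda$ and factors depending only on the constants in Assumptions~\ref{ass:feat}--\ref{ass:source} below. In a hypothesis, the hidden factor is taken sufficiently large.

\section{Main Results}\label{sec:main}

Section~\ref{sec:basic} treats the basic case and Section~\ref{sec:refined} adds source and capacity conditions. Section~\ref{sec:other} considers other ways of choosing the batches.

\subsection{Basic Result}\label{sec:basic}

The next three assumptions are those of \cite{RRR20}.

\begin{assumption}\label{ass:feat}
The map $\psi$ is continuous and $|\psi|\le\kappa$ for some $\kappa\ge1$.
\end{assumption}
\begin{assumption}\label{ass:att}
The risk has a minimiser $\fH$ over $\mathcal H$.
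\end{assumption}
\begin{assumption}\label{ass:mom}
There are $B>0$ and $p>1$ such that $\E[y^{2j}\mid x]\le j!B^jp$ almost surely, for all integers $j\ge1$.
\end{assumption}

These allow a misspecified model, in which $\fH$ differs from $\E[y\mid x]$.

\begin{theorem}[Basic Case]\label{thm:basic}
Let Assumptions~\ref{ass:net}--\ref{ass:mom} hold, and set $t=\lceil\sqrt{nm}\rceil$ and $b=\lceil m/t\rceil$. Suppose that
\[
m\gtrsim\tau,\qquad \sqrt{nm}\gtrsim\tau,\qquad M\gtrsim\sqrt{nm}.
\]
Then, for a step size $\eta\simeq1$ that does not depend on the matrices $P_s$, with probability at least $1-\delta$,
\[
\max_{v\in V}\ \cE(\widehat f_v)-\cE(\fH)\lesssim\frac1{\sqrt{nm}}.
\]
\end{theorem}

The first two conditions read $m\gtrsim\tau\vee(\tau^2/n)$, whereas Theorem~1 of \cite{RRR20} asks for $m\gtrsim n^3\tau^4$. For lazy random walks on standard graphs, the sufficient local sample sizes are as follows, up to logarithms.
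\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Expander & 3D grid & 2D grid & Cycle\\
\midrule
Mixing time & $1$ & $n^{2/3}$ & $n$ & $n^2$\\
Theorem 1 of \cite{RRR20} & $n^3$ & $n^{17/3}$ & $n^7$ & $n^{11}$\\
Theorem~\ref{thm:basic} & $1$ & $n^{2/3}$ & $n$ & $n^3$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Space Complexity} Messages have length $M\simeq\sqrt{nm}$, as in \cite{RRR20}. The only additional storage is one vector for the running average.

\paragraph{Time Complexity} Each agent evaluates $2tb\le2(m+t)$ single-sample gradients. This is smaller than the full-batch count $mt$ by a factor of order $m\wedge t$. When $m\le n$, each step uses one sample per agent.

\subsection{Refined Result}\label{sec:refined}

Let $L$ be the integral operator of $\mathsf k$ on $L^2(X,\rho_X)$, and let $\cN(\lambda)=\Tr(L(L+\lambda I)^{-1})$.

\begin{assumption}\label{ass:source}
There are $Q>0$ and $\gamma\in[0,1]$ with $\cN(\lambda)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$. There are $r\ge1/2$ and $g\in L^2(X,\rho_X)$ with $\fH=L^rg$.
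\end{assumption}

Set $\alpha=1+\gamma(2r-1)$ if $r\le1$, and $\alpha=2r$ if $r>1$. Then $T^\alpha$ is the number of features used on a single machine in \cite{RR17,CRR18,NM23}.

\begin{theorem}[Refined]\label{thm:refined}
Let Assumptions~\ref{ass:net}--\ref{ass:source} hold, and set $T=(nm)^{1/(2r+\gamma)}$, $t=\lceil T\rceil$ and $b=\lceil m/t\rceil$. Suppose that
\[
m\gtrsim\tau,\qquad T\gtrsim\tau,\qquad M\gtrsim T^\alpha .
\]
Then, for a step size $\eta\simeq1$ that does not depend on the matrices $P_s$, with probability at least $1-\delta$,
\[
\max_{v\in V}\ \cE(\widehat f_v)-\cE(\fH)\lesssim(nm)^{-\frac{2r}{2r+\gamma}}.
\]
\end{theorem}

The condition $T\gtrsim\tau$ is also present in \cite{RRR20}. Some such condition is needed, since Assumption~\ref{ass:net} permits $\tau-1$ rounds without any communication. The condition $m\gtrsim\tau$ replaces \eqref{eq:old} and is the same for all $r$ and $\gamma$. In particular, the speed-up persists at $\gamma=0$. Both theorems follow from a bound for general parameters.

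\begin{theorem}[General Bound]\label{thm:general}
Let Assumptions~\ref{ass:net}--\ref{ass:source} hold. There are constants $c_0,c_1$, depending only on $\kappa,B,p,Q,r,\|g\|_\rho$, with the following property. If $0<\eta\le\kappa^{-2}$ and
\[
c_0\Lambda\tau\le K\le t,\qquad c_0\Lambda^8\eta t\le N,\qquad M\ge c_0\Lambda(1\vee\eta t)^\alpha,
\]
then with probability at least $1-\delta$,
\[
\max_{v\in V}\ \cE(\widehat f_v)-\cE(\fH)\le c_1\Big(\underbrace{(\eta t)^{-2r}}_{\text{Bias}}+\underbrace{\Lambda^9\,\frac{1+(\eta t)^\gamma}{N}}_{\text{Variance}}\Big).
\]
\end{theorem}

The corresponding bound in \cite[Theorem 3]{RRR20} has two further terms, $(\eta\tau)^\gamma/m$ and $(\eta t)^2(\eta\tau)^{1+\gamma}/m^2$. Neither decreases when agents are added, and neither is present here.

\subsection{Full Batches and Sampling with Replacement}\label{sec:other}

For comparison we first bound the last iterate of the full-batch algorithm, without final averaging.

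\begin{theorem}[Full Batch]\label{thm:full}
Let Assumptions~\ref{ass:net}--\ref{ass:source} hold. Let $b=m$, $0<\eta\le\kappa^{-2}$, $m\ge c_0\Lambda^3\eta t$ and $M\ge c_0\Lambda(1\vee\eta t)^\alpha$. With probability at least $1-\delta$,
\[
\max_{v\in V}\ \cE(\langle w_{t,v},\phi\rangle)-\cE(\fH)\lesssim(\eta t)^{-2r}+\frac{1+(\eta t)^\gamma}{N}+\frac{1+(\eta\tau)^\gamma}{m}.
\]
\end{theorem}

For $\gamma>0$, $t\simeq T$ and $\eta\simeq1$, this is the minimax rate when $m\gtrsim n^{2r/\gamma}\tau^{2r+\gamma}$. Indeed, that condition is equivalent to $m\gtrsim\tau^\gamma T^{2r}$, which implies $m\gtrsim T$. Thus Theorem~2 of \cite{RRR20} holds on changing networks, without the first term of \eqref{eq:old} and without $r+\gamma>1$. A power of $n$ remains. The next result shows that final averaging alone cannot remove it.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $X=[0,1]$, $\psi(x,\omega)=x$, $r\ge1/2$, $\gamma\in[0,1]$ and $\eta\in(0,1]$. Let $P_s=P$ be a fixed symmetric stochastic matrix. Run \eqref{eq:alg} with either
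\begin{enumerate}
\item[(i)] cyclic batches whose size $b$ divides $m$, with $K=m/b$; or
\item[(ii)] batches of any size drawn uniformly with replacement, independently at each step, with $K=1$.
\end{enumerate}
Let $t\ge4K$ and $\beta=n^{-1}\Tr(P^{2K})$. Form $\widehat f_v$ from any fixed convex combination of the iterates $t,\dots,2t$, followed by any number of communication rounds. There is a distribution with $|y|\le1$, satisfying Assumptions~\ref{ass:feat}--\ref{ass:source} with $\kappa=Q=1$ and $\|g\|_\rho\le1$, for which
\[
\max_{v\in V}\ \E\big[\cE(\widehat f_v)-\cE(\fH)\big]\ge c_r\Big(\frac{\beta}{mt}\Big)^{\frac{2r}{r+1}},
\]
where $c_r>0$ depends only on $r$.
\end{theorem}

The minimax rate is $T^{-2r}$, so reaching it requires $mt\gtrsim\beta T^{r+1}$. Suppose that $K=1$, as for full batches or sampling with replacement, and that each row of $P$ has at most $d$ non-zero entries. Then $\beta\ge1/d$. For bounded $d$, the choice $t\simeq T$ forces $m\gtrsim T^r$, that is,
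\[
m\gtrsim n^{r/(r+\gamma)}.
\]
This applies to expanders, where Theorem~\ref{thm:refined} needs only logarithmically many samples.

The theorem also shows that $m\gtrsim\tau$ is sharp for \eqref{eq:alg} in the worst case, up to logarithms. For $\tau\ge2$, the matrix $P=(1-1/\tau)I+J/\tau$ satisfies Assumption~\ref{ass:net}. If $m\le\tau$, then $\beta\ge(1-1/\tau)^{2\tau}\ge1/16$. With $t\simeq T$, all the schemes in Theorem~\ref{thm:lower} then miss the minimax rate as $n\to\infty$.

In the examples used, $\|w_{s,v}\|\le s$ surely. The lower bound therefore also excludes high probability guarantees that are polylogarithmic in $1/\delta$.

\section{Error Decomposition and Proof Sketch}\label{sec:sketch}

This section describes the proof of Theorem~\ref{thm:general}.

\subsection{Error Decomposition}

We compare the iterates with gradient descent on the population risk, using the same features. This gives three terms. The first is the distance from the population iterates to $\fH$, which involves neither the data nor the network. The second is the disagreement left after the last $K$ rounds, which is exponentially small in $K/\tau$. The third is the distance from the network average to the population iterates, and it takes most of the work.

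Individual iterates need not be close to the network average. With $b=1$ and $\eta\simeq1$, they can fluctuate at constant order throughout the run. We have to show that these fluctuations cancel in the average, although after the first pass they depend on the samples about to be used.

\subsection{Network Error: Short Memory}

We cut each pass into logarithmically many blocks, each at least one mixing time long. At every block boundary we split the error into its network average and a remainder. Each remainder is followed through later blocks, with its average removed at every boundary, and it shrinks geometrically in mean square. It is therefore negligible by the time the agents return to the samples that created it.

This yields a recursion for the averages alone, whose memory is effectively shorter than one pass. Eliminating variables in exchange for a memory term is the projection method of statistical physics \cite{Z61}.

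\subsection{Network Error: Concentration}

The averages depend on all the data. However, each non-negligible coefficient of their recursion uses every sample at most once, so it is a martingale. We bound the coefficients in operator norm, and can then apply them to vectors that depend on the data.

The variances of these martingales are random. They are controlled by the squared norm lost during the gradient steps, and that loss is bounded in terms of one of the martingales. Solving the two inequalities together requires only that the whole network hold $N\gtrsim\eta t$ samples. No concentration of a single agent's covariance is needed.

\section{Conclusion}

With cyclic mini-batches and final averaging, Distributed Gradient Descent matches the rate and iteration count of single machine gradient descent once a pass through the local data outlasts the mixing time. Full batches and sampling with replacement do not have this property. We have not optimised the logarithmic factors. The proof relies on the square loss and on $r\ge1/2$, and extensions to other losses and to the non-attainable case remain open.

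\appendix

\section{Remarks}

\begin{remark}[Solvers for the Penalised Problem]\label{rem:solvers}
The minimax rate can also be reached by solving ridge regression accurately with an accelerated distributed method \cite{SBBLM17,HXBBM20,TSCG22}. Such methods do not need large $m$ and can use fewer rounds than \eqref{eq:alg}. They rely on an explicit penalty together with dual variables, gradient tracking or local subproblems. Our results, like those of \cite{RR19,RRR20,YSZ25}, concern the plain gradient and averaging recursion with early stopping. We do not claim that its number of rounds is optimal among all algorithms.
\end{remark}

\begin{remark}[Origins of the Ingredients]
Cyclic passes were studied as a regulariser on one machine in \cite{RV15}. Passes without replacement on networks were studied for the training error in \cite{HLMPQ23}. Tail averaging with mini-batches is analysed in \cite{JKKNS18,MNR19}, and \cite{JKKNS18} shows that independent single-pass runs can be averaged under misspecification. The term of order $m^{-2}$ behind Theorem~\ref{thm:lower} is analogous to the bias of one-shot averaging in \cite{ZDW13}. Our example for it is misspecified, as the assumptions allow.
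\end{remark}

\begin{remark}[Random Gossip]\label{rem:gossip}
Suppose the $P_s$ are independent and $\|\E[P_s^\top P_s]-J\|\le1-a$ for some $a>0$. The expected squared Frobenius norm of $P_{s+\tau-1}\cdots P_s-J$ is then at most $n(1-a)^\tau$. Take $\tau=\lceil a^{-1}\log(12nt/\delta)\rceil$. By Markov's inequality, the mixing condition holds for all windows within the first $3t$ rounds with probability at least $1-\delta$. Later matrices do not affect the output and may be replaced by $J$. The upper bounds then apply conditionally on the network.
\end{remark}

\section{Analysis Setup}

We treat the matrices $P_s$ as fixed. The letter $c$ denotes constants depending only on $\kappa,B,p,Q,r,\|g\|_\rho$. We call an event \emph{likely} if it is the intersection of events that each fail with probability at most $8NMte^{-\Lambda}$. Each upper bound below uses at most $100Nt^2$ of these basic events in total, so all of them hold with probability at least $1-\delta$.

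\subsection{Concentration Inequalities}

Write $[Z]_q=(\E\|Z\|^q)^{1/q}$, and write $\E_{i-1}$ for conditional expectation in the filtration under discussion. By Markov's inequality, $\|Z\|\le e[Z]_\Lambda$ except with probability $e^{-\Lambda}$. We use four known results.

\begin{description}
\item[(I1)] If $Y_i$ are adapted symmetric $d\times d$ matrices with $\|Y_i\|\le1$, then with probability at least $1-de^{-\Lambda}$,
\[
\sum_iY_i\preceq\sum_i\E_{i-1}[Y_i+Y_i^2]+\Lambda I .
\]
Indeed, $\Tr\exp\sum_i(Y_i-\log\E_{i-1}e^{Y_i})$ is a supermartingale by Lieb's theorem \cite{T11}. Apply Markov's inequality and $\log\E_{i-1}e^{Y_i}\preceq\E_{i-1}[Y_i+Y_i^2]$.

\item[(I2)] For at most $e^\Lambda$ martingale differences $d_i$ in a Hilbert space, \cite[Theorem 4.1]{P94} gives
\[
\Big[\sum_id_i\Big]_\Lambda\le c\sqrt\Lambda\,\Big[\sum_i\E_{i-1}\|d_i\|^2\Big]_{\Lambda/2}^{1/2}+c\Lambda\max_i[d_i]_\Lambda .
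\]
Here we used $[\max_i\|d_i\|]_\Lambda\le e\max_i[d_i]_\Lambda$.

\item[(I3)] For non-negative variables $Z_i$ and $q\ge1$, we have $[\sum_i\E_{i-1}Z_i]_q\le q[\sum_iZ_i]_q$ \cite{G73}.

\item[(I4)] Let $Y_i$ be independent, centred, self-adjoint Hilbert--Schmidt operators with $\|Y_i\|\le u$ and $\sum_i\E Y_i^2\preceq\Sigma$. For $a\ge\|\Sigma\|^{1/2}+u/3$,
\[
\mathbf P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)>a\Big)\le\frac{4\Tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{a^2/2}{\|\Sigma\|+ua/3}\Big).
\]
This is \cite[Theorem 7.7.1]{T15}, extended by finite-dimensional approximation as in \cite{M17}.
\end{description}

\subsection{Notation and Population Iterates}

Put $\lambda=1/(\eta t)$. Define $S:\mathbb R^M\to L^2(X,\rho_X)$ by $Sw=\langle w,\phi(\cdot)\rangle$. Let $C=S^*S=\E[\phi(x)\phi(x)^\top]$ and $L_M=SS^*$. Write $C_\mu=C+\mu I$, and define $L_\mu$ and $L_{M,\mu}$ in the same way. Let
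\[
\cN_M(\mu)=\Tr(CC_\mu^{-1})=\Tr(L_ML_{M,\mu}^{-1}).
\]
With $\psi_\omega=\psi(\cdot,\omega)$, the operator $L_M$ is an average of $M$ independent copies of $\psi_\omega\otimes\psi_\omega$, whose mean is $L$.

The function $f^\perp=\E[y\mid x]-\fH$ is orthogonal to $\mathcal H$ in $L^2(X,\rho_X)$. Hence $\E\langle\psi_\omega,f^\perp\rangle_\rho^2=\langle f^\perp,Lf^\perp\rangle_\rho=0$. Almost surely, therefore, $S^*f^\perp=0$ and
\begin{equation}\label{eq:risk}
\cE(Sw)-\cE(\fH)=\|Sw-\fH\|_\rho^2,\qquad\|Sw\|_\rho=\|C^{1/2}w\|.
\end{equation}
The population iterates are defined by $\widetilde w_0=0$ and
\[
\widetilde w_{s+1}=\widetilde w_s+\eta\E[\phi(x)\epsilon_s(x,y)],\qquad\epsilon_s(x,y)=y-\langle\widetilde w_s,\phi(x)\rangle .
\]
They depend only on the features. With $q_s(z)=\eta\sum_{i=0}^{s-1}(1-\eta z)^i$, induction gives
\begin{equation}\label{eq:pop}
\widetilde w_s=S^*q_s(L_M)\fH,\qquad\fH-S\widetilde w_s=(I-\eta L_M)^s\fH .
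\end{equation}

\section{Approximation Error}

The estimates in this section are of the kind established in \cite{RR17,CRR18,NM23}. We prove them in the form we need.

\begin{lemma}[Random Features]\label{lem:rf}
Let $\eta\kappa^2\le1$ and $M\ge c_0\Lambda(1\vee\eta t)^\alpha$, and fix $\mu\ge\lambda$. The following events are likely:
\begin{enumerate}
\item[(a)] $\cN_M(\mu)\le4\cN(\mu)+2$;
\item[(b)] $\|\widetilde w_s\|\le c$ for all $s\le3t$;
\item[(c)] $\|S\widetilde w_s-\fH\|_\rho\le c\lambda^r$ for all $s\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\alpha\ge1$, we may assume that $u=\kappa^2/(M\mu)\le1/(18\Lambda)$. Apply (I4) with $a=1/2$ to
\[
Y_j=M^{-1}L_\mu^{-1/2}(L-\psi_{\omega_j}\otimes\psi_{\omega_j})L_\mu^{-1/2}.
\]
Take $\Sigma=u(LL_\mu^{-1}+f\otimes f)$ for any unit vector $f$. Then $u\le\|\Sigma\|\le2u$ and $\Tr\Sigma\le u(1+t)$. Except with probability $8te^{-\Lambda}$ we obtain
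\begin{equation}\label{eq:equiv}
L_{M,\mu}\succeq\tfrac12L_\mu .
\end{equation}
We use this at the given $\mu$ and at $\mu=\lambda$.

(a) Let $a_\mu(\omega)=\|L_\mu^{-1/2}\psi_\omega\|_\rho^2$. This has mean $\cN(\mu)$ and is at most $\kappa^2/\mu$. By \eqref{eq:equiv}, $\cN_M(\mu)\le\frac2M\sum_ja_\mu(\omega_j)$. Apply (I1) to the scalars $\mu a_\mu(\omega_j)/\kappa^2$.

(b) On $[0,\kappa^2]$ we have $zq_s(z)\le1$ and $\lambda q_s(z)\le3$, so $zq_s(z)^2\le4/(z+\lambda)$. By \eqref{eq:pop} and \eqref{eq:equiv},
\[
\|\widetilde w_s\|^2\le8\langle\fH,L_\lambda^{-1}\fH\rangle_\rho\le8\kappa^{4r-2}\|g\|_\rho^2 .
\]

(c) Suppose first that $r\le1$. Put $h=L_\lambda^{-1}\fH$, so that $\|h\|_\rho\le\lambda^{r-1}\|g\|_\rho$. For $s\ge t$ we have $(1-\eta z)^s\le\lambda/(z+\lambda)$. The resolvent identity and \eqref{eq:equiv} give
\begin{equation}\label{eq:res}
\|S\widetilde w_s-\fH\|_\rho\le\|\lambda L_{M,\lambda}^{-1}\fH\|_\rho\le\lambda\|h\|_\rho+\sqrt{2\lambda}\,\|L_\lambda^{-1/2}(L_M-L)h\|_\rho .
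\end{equation}
The last vector is a centred average of $M$ copies of $Z=\langle\psi_\omega,h\rangle_\rho L_\lambda^{-1/2}\psi_\omega$, and $\|Z\|_\rho\le c\lambda^{r-3/2}$. Moreover $\E\|Z\|_\rho^2=\langle h,\Gamma h\rangle_\rho$, where $\Gamma=\E[a_\lambda(\omega)\psi_\omega\otimes\psi_\omega]$. We have $\|\Gamma\|\le\kappa^2\cN(\lambda)$ and $\Gamma\preceq\kappa^2L/\lambda$. Since $z\mapsto z^{2-2r}$ is operator monotone,
\[
\Gamma\preceq\|\Gamma\|^{2r-1}\Gamma^{2-2r}\preceq\kappa^2\cN(\lambda)^{2r-1}\lambda^{2r-2}L^{2-2r}.
\]
As $\|L^{1-r}h\|_\rho\le\|g\|_\rho$, it follows that $\lambda\E\|Z\|_\rho^2\le c\lambda^{2r-\alpha}$. By (I2), it is likely that the last term of \eqref{eq:res} is at most
\[
c\sqrt{\Lambda\lambda^{2r-\alpha}/M}+c\Lambda\lambda^{r-1}/M\le c\lambda^r .
\]

If $r>1$, write $\fH=L_M^rg+(L^r-L_M^r)g$. We have $\|(I-\eta L_M)^sL_M^r\|\le(r\lambda)^r$ for $s\ge t$. A Lipschitz function of a self-adjoint operator is Lipschitz in Hilbert--Schmidt norm with the same constant. Hence, by (I2), it is likely that
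\[
\|L^r-L_M^r\|\le r\kappa^{2r-2}\|L-L_M\|_{\mathrm{HS}}\le c\sqrt{\Lambda/M}\le c\lambda^r. \qedhere
\]
\end{proof}

From now on we condition on features for which Lemma~\ref{lem:rf} holds with $\mu=\lambda$. By part (b) and Assumption~\ref{ass:mom}, there is a constant $\sigma\le c$ such that, almost surely,
\begin{equation}\label{eq:subg}
\E[|\epsilon_s(x,y)|^q\mid x]^{1/q}\le\sigma\sqrt q\qquad(q\ge2,\ s\le3t).
\end{equation}

\section{Network Error}

This section bounds the distance between the network average and the population iterates, under the hypotheses of Theorem~\ref{thm:general}. For the analysis only, we let \eqref{eq:alg} continue until time $3t$.

\subsection{Error Decomposition}\label{app:decomp}

For a family $z=(z_v)_{v\in V}$ of vectors in $\mathbb R^M$, let $\bar z=\frac1n\sum_vz_v$. We use the inner product $\langle z,z'\rangle=\frac1n\sum_v\langle z_v,z_v'\rangle$ and its norm. An $n\times n$ matrix acts on the index $v$, and an $M\times M$ matrix acts on each $z_v$. Let
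\begin{align*}
\widehat C_{s,v}&=\frac1b\sum_{i\in I_s}\phi(x_{i,v})\phi(x_{i,v})^\top,\qquad\Delta_{s,v}=\widehat C_{s,v}-C,\\
\xi_{s,v}&=\frac1b\sum_{i\in I_s}\phi(x_{i,v})\epsilon_s(x_{i,v},y_{i,v})-\E[\phi(x)\epsilon_s(x,y)].
\end{align*}
Write $\widehat C_s$ and $\Delta_s$ for the corresponding block diagonal operators. The errors $e_{s,v}=w_{s,v}-\widetilde w_s$ satisfy $e_0=0$ and
\begin{align}
e_{s+1}&=P_s\big((I-\eta\widehat C_s)e_s+\eta\xi_s\big),\label{eq:e}\\
\bar e_{s+1}&=(I-\eta C)\bar e_s+\eta\big(\bar\xi_s-\overline{\Delta_se_s}\big).\label{eq:ebar}
\end{align}
Neither $P_s$ nor $I-\eta\widehat C_s$ increases $\|z\|$ or $\max_v\|z_v\|$. More precisely, since $0\preceq\eta\widehat C_s\preceq I$,
\begin{equation}\label{eq:energy}
\|(I-\eta\widehat C_s)z\|^2\le\|z\|^2-\eta\langle z,\widehat C_sz\rangle .
\end{equation}
By \eqref{eq:subg} and Minkowski's inequality, $[\xi_s]_\Lambda\le2\kappa\sigma\sqrt\Lambda$. It is therefore likely that
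\begin{equation}\label{eq:crude}
\sum_{s<3t}\|\xi_s\|\le17t\kappa\sigma\sqrt\Lambda .
\end{equation}

\paragraph{Blocks} Set $R=\lceil8\Lambda\rceil$ and $\ell=\lfloor K/R\rfloor$. Then $\tau\le\ell\le t$ and $nb\ell\ge N/(4R)$. Block $k$ is $\cB_k=\{k\ell,\dots,(k+1)\ell-1\}$, and we consider the blocks with $k\ell<2t$. Since $R\ell\le K$, \emph{no sample is used twice within $R$ consecutive blocks}. Define
\[
\theta=\frac\ell t,\qquad A=(I-\eta C)^\ell,\qquad H=I-A+\theta I,\qquad
\varepsilon=\frac{\eta\kappa^2}{nb\theta},\qquad\varrho=R\sqrt{\varepsilon\Lambda}.
\]
We have $\varepsilon\le4R\kappa^2\eta t/N$. For $c_0$ large, the hypothesis $c_0\Lambda^8\eta t\le N$ thus gives
\begin{equation}\label{eq:small}
\varrho\le1/(60R\Lambda).
\end{equation}

\paragraph{Removing the averages} Let $P_s'=P_s-J$ if $s$ is the last time of a block, and $P_s'=P_s$ otherwise. In the first case, $P_s'$ applies $P_s$ and then subtracts the network average. For each block $j$ and $s\ge j\ell$, define families of $M\times M$ matrices $U^j_s$ and of vectors $z^j_s$ by
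\begin{align*}
U^j_{j\ell,v}&=I,&U^j_{s+1}&=P_s'(I-\eta\widehat C_s)U^j_s,\\
z^j_{j\ell,v}&=0,&z^j_{s+1}&=P_s'\big((I-\eta\widehat C_s)z^j_s+\eta\mathbf 1\{s\in\cB_j\}\xi_s\big).
\end{align*}
Both depend only on the batches used at times $j\ell,\dots,s-1$. With $a_j=\bar e_{j\ell}$,
\begin{equation}\label{eq:exc}
e_s=\sum_{j\le k}\big(U^j_sa_j+z^j_s\big)\qquad(s\in\cB_k).
\end{equation}
This follows from \eqref{eq:e} by induction. At the end of block $k$ the average $a_{k+1}$ is subtracted from the existing terms, and the new term $j=k+1$ restores it.

\paragraph{Weighted sums} Call deterministic symmetric matrices $F=(F_s)_{s\in\cB_k}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\|F_s\|^2\le1/\theta,\qquad\eta\sum_{s\in\cB_k}F_sCF_s\preceq2CC_\lambda^{-1}.
\end{equation}
By \eqref{eq:exc},
\begin{equation}\label{eq:W}
W_k(F):=\eta\sum_{s\in\cB_k}F_s\big(\bar\xi_s-\overline{\Delta_se_s}\big)=\sum_{j\le k}\big(D_{k,j}(F)a_j+\zeta_{k,j}(F)\big),
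\end{equation}
where
\[
D_{k,j}(F)=-\eta\sum_{s\in\cB_k}F_s\overline{\Delta_sU^j_s},\qquad
\zeta_{k,j}(F)=\eta\sum_{s\in\cB_k}F_s\big(\mathbf 1\{j=k\}\bar\xi_s-\overline{\Delta_sz^j_s}\big).
\]
The weights $F^\circ_s=H^{-1/2}(I-\eta C)^{(k+1)\ell-1-s}$ are admissible. Indeed, $\eta\sum_sF_s^\circ CF_s^\circ\preceq H^{-1}(I-A)\preceq CC_\lambda^{-1}$, because $I-A\preceq\eta\ell C$ and $\theta=\eta\ell\lambda$. By \eqref{eq:ebar},
\begin{equation}\label{eq:a}
a_0=0,\qquad a_{k+1}=Aa_k+H^{1/2}W_k(F^\circ).
\end{equation}

\subsection{Bounding the Old Terms}

\begin{lemma}[Short Memory]\label{lem:old}
It is likely that, for all $k\ge j+R$ and $s\in\cB_k$,
\[
\|U^j_sa\|\le e^{-\Lambda}\|a\|\quad\text{for all }a\in\mathbb R^M,\qquad
\|z^j_s\|\le e^{-\Lambda}\eta\sum_{s'\in\cB_j}\|\xi_{s'}\| .
\]
\end{lemma}

\begin{proof}
Let $\Phi_k$ be the time-ordered product of the operators $P_s(I-\eta\widehat C_s)$ over $s\in\cB_k$. Fix $z$ with $\bar z=0$, and let $z_s$ be its trajectory through the block. Then
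\[
z_{s+1}=P_s(I-\eta C)z_s-\eta P_s\Delta_sz_s .
\]
Unrolling writes $\Phi_kz$ as a deterministic term plus martingale differences, each a deterministic contraction applied to $\eta\Delta_sz_s$. The deterministic term has norm at most $\|z\|/2$, since $\ell\ge\tau$. Also $\E\|\Delta_sz_s\|^2\le\E\|\widehat C_sz_s\|^2\le\kappa^2\E\langle z_s,\widehat C_sz_s\rangle$. Using orthogonality, $\eta\kappa^2\le1$ and \eqref{eq:energy},
\[
\E\|\Phi_kz\|^2\le\tfrac14\|z\|^2+\eta\sum_{s\in\cB_k}\E\langle z_s,\widehat C_sz_s\rangle\le\tfrac14\|z\|^2+\|z\|^2-\E\|\Phi_kz\|^2 .
\]
Hence $\E\|\Phi_kz\|^2\le\frac58\|z\|^2$.

Let $\Pi=I-J$ and $\Psi_j=\Pi\Phi_{j+R-1}\Pi\cdots\Pi\Phi_{j+1}\Pi$. The $R-1$ random factors are independent. Summing over an orthonormal basis gives
\[
\E\|\Psi_j\|^2\le nM(5/8)^{R-1}\le nMe^{-3\Lambda}.
\]
By Markov's inequality, $\|\Psi_j\|\le e^{-\Lambda}$ is likely. Between times $(j+1)\ell$ and $(j+R)\ell$, both $U^j$ and $z^j$ are multiplied by $\Psi_j$. All their other linear factors are contractions.
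\end{proof}

\subsection{Bounding the Recent Multiplicative Terms}

\begin{lemma}\label{lem:mult}
Let $0\le k-j<R$ and let $F$ be admissible. It is likely that $\|D_{k,j}(F)H^{-1/2}\|\le15\varrho$.
\end{lemma}

\begin{proof}
Write $U_s=U^j_s$. For any $a\in\mathbb R^M$, the norm $\|U_sa\|$ never exceeds $\|a\|$. Each average subtracted at a block boundary therefore has norm at most $\|a\|$. Consequently
\[
\|U_{s,v}\|\le1+(k-j)\le R\qquad(s\in\cB_k).
\]
Enumerate the samples of block $k$ in order of use, with those of blocks $j,\dots,k-1$ in the initial $\sigma$-field. For the $i$th sample, write $\phi_i$ for its feature vector and $(s,v)$ for its time and agent. This sample is independent of the preceding ones, and $U_{s,v}$ is predictable. Define
\[
\Sigma_k=\frac\eta n\sum_{s\in\cB_k}\sum_vU_{s,v}^\top CU_{s,v},\qquad
\widehat\Sigma_k=\frac\eta n\sum_{s\in\cB_k}\sum_vU_{s,v}^\top\widehat C_{s,v}U_{s,v},
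\]
and $q_k=\|H^{-1/2}\Sigma_kH^{-1/2}\|$.

\emph{Step 1: the martingale in terms of $q_k$.} We have $D_{k,j}(F)H^{-1/2}=\sum_iZ_i$, with martingale differences
\[
Z_i=-\frac{\eta}{nb}F_s(\phi_i\phi_i^\top-C)U_{s,v}H^{-1/2}.
\]
From $\E(\phi_i\phi_i^\top-C)^2\preceq\kappa^2C$, $H\succeq\theta I$ and \eqref{eq:adm},
\[
\|Z_i\|\le\varepsilon R,\qquad\sum_i\E_{i-1}Z_iZ_i^\top\preceq2\varepsilon R^2I,\qquad\sum_i\E_{i-1}Z_i^\top Z_i\preceq\varepsilon q_kI .
\]
Apply (I1) to $Y_i=\frac{\Lambda}{\varrho}\left(\begin{smallmatrix}0&Z_i\\Z_i^\top&0\end{smallmatrix}\right)$, whose norm is at most $\sqrt{\varepsilon\Lambda}\le1$. It is likely that
\begin{equation}\label{eq:Dq}
\|D_{k,j}(F)H^{-1/2}\|\le\frac{\Lambda\varepsilon}{\varrho}(2R^2+q_k)+\varrho\le\varrho(3+q_k).
\end{equation}

\emph{Step 2: $q_k$ in terms of the martingale.} Apply (I1) to $Y_i=-U_{s,v}^\top\phi_i\phi_i^\top U_{s,v}/(2R^2\kappa^2)$, which satisfies $Y_i^2\preceq-Y_i/2$. After rescaling, it is likely that
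\begin{equation}\label{eq:SS}
\Sigma_k\preceq2\widehat\Sigma_k+4\varrho^2\theta I .
\end{equation}
Let $\widehat A$ be the average subtracted from $U$ at the end of block $j$. Unrolling as in \eqref{eq:a} gives $\widehat A=A+H^{1/2}D_{j,j}(F^\circ)$.

The quantity $\|U_sa\|^2$ starts at $\|a\|^2$ and stays non-negative. By \eqref{eq:energy}, the gradient steps of block $k$ reduce it by at least $\langle a,\widehat\Sigma_ka\rangle$. The subtraction at the end of block $j$ reduces it by a further $\|\widehat Aa\|^2$. Therefore, surely,
\[
\widehat\Sigma_k\preceq I-\widehat A^\top\widehat A\preceq(I-\widehat A)+(I-\widehat A)^\top .
\]
Put $d=\|D_{j,j}(F^\circ)H^{-1/2}\|$. Combining the last display with \eqref{eq:SS} gives
\begin{equation}\label{eq:qd}
q_k\le4+4d+4\varrho^2 .
\end{equation}

\emph{Step 3: solving the inequalities.} Use \eqref{eq:Dq} and \eqref{eq:qd} first for $k=j$ and $F=F^\circ$. Since $\varrho\le1/8$, they give $d\le\frac18(8+4d)$, so $d\le2$. For general $k$, \eqref{eq:qd} then gives $q_k\le12+4\varrho^2\le13$. Since $R\ge2$, the first inequality in \eqref{eq:Dq} yields
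\[
\|D_{k,j}(F)H^{-1/2}\|\le\varrho(3+q_k/R^2)\le15\varrho. \qedhere
\]
\end{proof}

\subsection{Bounding the Recent Noise Terms}

Define
\[
\nu=\sigma\Lambda^2\sqrt{\frac{\eta(1+\cN_M(\lambda))}{nb}}.
\]

\begin{lemma}\label{lem:noise}
Let $0\le k-j<R$ and let $F$ be admissible. It is likely that $\|\zeta_{k,j}(F)\|\le c\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: local predictions are bounded.} We show that, for fixed $x\in X$, $v\in V$ and $s\in\cB_k$,
\begin{equation}\label{eq:point}
\big[\langle\phi(x),z^j_{s,v}\rangle\big]_\Lambda\le c\sigma\Lambda^{3/2}.
\end{equation}
This is trivial for $s=j\ell$. Otherwise, let $h$ be the family equal to $\phi(x)$ at $v$ and to zero elsewhere. Run the adjoint recursion
\[
h_{s-1}=(P'_{s-1})^\top h,\qquad h_{s'-1}=(P'_{s'-1})^\top(I-\eta\widehat C_{s'})h_{s'} .
\]
Then
\begin{equation}\label{eq:adj}
\langle\phi(x),z^j_{s,v}\rangle=\eta\sum_{s'\in\cB_j,\,s'<s}\ \sum_{u\in V}\langle h_{s',u},\xi_{s',u}\rangle .
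\end{equation}
By \eqref{eq:energy}, surely $\|h_{s',u}\|\le\kappa$ and
\begin{equation}\label{eq:adjenergy}
\eta\sum_{s'}\sum_u\langle h_{s',u},\widehat C_{s',u}h_{s',u}\rangle\le\kappa^2 .
\end{equation}

The family $h_{s'}$ depends only on the batches at times strictly between $s'$ and $s$. Hence \eqref{eq:adj} is a martingale when the samples are revealed in \emph{reverse} order of use. For the $i$th sample, with time $s'$, agent $u$ and residual $\epsilon_i$, the difference $d_i$ is $\frac\eta b\langle h_{s',u},\phi_i\rangle\epsilon_i$ minus its conditional mean. By \eqref{eq:subg},
\[
[d_i]_\Lambda\le2\sigma\sqrt\Lambda,\qquad\E_{i-1}d_i^2\le2\sigma^2\E_{i-1}Z_i,\qquad Z_i=\frac{\eta^2}{b}\langle h_{s',u},\phi_i\rangle^2 .
\]
By \eqref{eq:adjenergy}, $\sum_iZ_i\le\eta\kappa^2\le1$. Thus (I3) gives $[\sum_i\E_{i-1}d_i^2]_{\Lambda/2}\le\sigma^2\Lambda$, and (I2) gives \eqref{eq:point}.

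\emph{Step 2: summing over the network.} Return to the forward order of Lemma~\ref{lem:mult}. Then $\zeta_{k,j}(F)=\sum_id_i$, where $d_i$ is now the conditionally centred version of
\[
\frac{\eta}{nb}F_s\phi_i\big(\mathbf 1\{j=k\}\epsilon_i-\langle\phi_i,z^j_{s,v}\rangle\big).
\]
The $i$th sample is independent of $z^j_{s,v}$. Hence \eqref{eq:subg}, \eqref{eq:adm} and \eqref{eq:point} give
\[
[d_i]_\Lambda\le c\sigma\Lambda^{3/2}\frac{\eta\kappa}{nb\sqrt\theta}=c\sigma\Lambda^{3/2}\sqrt{\frac{\eta\varepsilon}{nb}} .
\]
Moreover,
\[
\sum_i\E_{i-1}\|d_i\|^2\le\frac{\eta^2}{n^2b}\sum_{s\in\cB_k}\sum_v\int\|F_s\phi(x)\|^2\big(4\sigma^2+2\langle\phi(x),z^j_{s,v}\rangle^2\big)d\rho_X(x).
\]
By Minkowski's inequality and \eqref{eq:point}, the $[\,\cdot\,]_{\Lambda/2}$ norm of the right side is at most
\[
c\sigma^2\Lambda^3\frac{\eta^2}{nb}\sum_{s\in\cB_k}\Tr(F_sCF_s)\le c\sigma^2\Lambda^3\frac{\eta\cN_M(\lambda)}{nb}.
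\]
Since $\varepsilon\Lambda\le1$, (I2) yields $[\zeta_{k,j}(F)]_\Lambda\le c\nu$. Markov's inequality completes the proof.
\end{proof}

\subsection{Combined Bound}

\begin{lemma}[Network Average]\label{lem:avg}
It is likely that
\[
\Big\|C^{1/2}\frac1t\sum_{s=t}^{2t-1}\bar e_s\Big\|^2\le c\sigma^2\Lambda^9\,\frac{1+\cN_M(\lambda)}{N}.
\]
\end{lemma}

\begin{proof}
Let $\Xi=\max_k\|H^{1/2}a_k\|$, and let $F$ be admissible. We have $\|\overline{\Delta_sz}\|\le\kappa^2\|z\|$ and $\ell/\theta=t$. Lemma~\ref{lem:old} and \eqref{eq:crude} therefore give
\[
\sum_{j\le k-R}\|D_{k,j}(F)a_j\|\le2t^2e^{-\Lambda}\Xi\le\frac{\Xi}{4\Lambda},\qquad
\sum_{j\le k-R}\|\zeta_{k,j}(F)\|\le17t^2e^{-\Lambda}\sigma\sqrt{\eta\Lambda}\le\nu .
\]
At most $R$ terms of \eqref{eq:W} remain. By Lemmas~\ref{lem:mult} and~\ref{lem:noise} and by \eqref{eq:small}, it is likely that
\begin{equation}\label{eq:Wbound}
\|W_k(F)\|\le\frac{\Xi}{2\Lambda}+cR\nu .
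\end{equation}
We use this for every block and two choices of $F$.

The first choice is $F^\circ$. By \eqref{eq:a}, $H^{1/2}a_k=\sum_{i<k}HA^{k-1-i}W_i(F^\circ)$. As $0\preceq A\preceq I$ and $k\theta\le2$,
\[
\sum_{i<k}\|HA^i\|\le\sum_{i<k}\Big(\frac1{i+1}+\theta\Big)\le3+\log(2t)\le\Lambda .
\]
Hence $\Xi\le\Xi/2+cR\Lambda\nu$, and so $\Xi\le c\Lambda^2\nu$.

For the second choice, let $\cB_k'=\cB_k\cap[t,2t)$. For $k\ell-1\le s<(k+1)\ell$ define
\[
G^k_s=\sqrt{\eta/\ell}\;C^{1/2}\sum_{s'\in\cB_k',\,s'>s}(I-\eta C)^{s'-s-1}.
\]
On an eigenvector of $\eta\ell C$ with eigenvalue $z>0$, the operator $(G^k_s)^2$ is at most $z\wedge z^{-1}$. It vanishes on the kernel of $C$. Since $\theta\le1$, we have $z^2\wedge1\le2z/(z+\theta)$, so $(G^k_s)_{s\in\cB_k}$ is admissible. Also $z\wedge1\le2(1-e^{-z})$, so $(G^k_{k\ell-1})^2\preceq2H$. By \eqref{eq:ebar},
\[
\sqrt{\eta/\ell}\;C^{1/2}\sum_{s\in\cB_k'}\bar e_s=G^k_{k\ell-1}a_k+W_k(G^k).
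\]
By \eqref{eq:Wbound} and the bound on $\Xi$, this vector has norm at most $c\Lambda^2\nu$. There are at most $3t/\ell$ blocks, so
\[
\Big\|C^{1/2}\frac1t\sum_{s=t}^{2t-1}\bar e_s\Big\|^2\le\frac{c\Lambda^4\nu^2}{\eta\ell}=c\sigma^2\Lambda^8\frac{1+\cN_M(\lambda)}{nb\ell}.
\]
The result follows from $nb\ell\ge N/(4R)$.
\end{proof}

\section{Final Bounds}

\subsection{General Bound (Theorem~\ref{thm:general})}

Let $e^{\mathrm{av}}$ and $\widetilde w^{\mathrm{av}}$ be the averages of $e_s$ and $\widetilde w_s$ over $t\le s<2t$. Let $P^{\mathrm{fin}}$ be the product of matrices in \eqref{eq:out}. Then
\[
S\widehat w_v-\fH=(S\widetilde w^{\mathrm{av}}-\fH)+S\overline{e^{\mathrm{av}}}+S\big((P^{\mathrm{fin}}-J)e^{\mathrm{av}}\big)_v .
\]
The first term has norm at most $c(\eta t)^{-r}$ by Lemma~\ref{lem:rf}(c). The second is bounded by Lemma~\ref{lem:avg}, where $\cN_M(\lambda)\le4Q^2(\eta t)^\gamma+2$ by Lemma~\ref{lem:rf}(a).

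For the third, $K\ge R\tau$ gives $\|P^{\mathrm{fin}}-J\|\le2^{-R}$. By \eqref{eq:e} and \eqref{eq:crude}, its norm is at most
\[
\kappa\sqrt n\,2^{-R}\eta\sum_{s<2t}\|\xi_s\|\le17\sigma t\sqrt{n\Lambda}\,2^{-R}\le\sigma/\sqrt N
\]
for all $v$ simultaneously. The theorem follows from \eqref{eq:risk}.\qed

\subsection{Refined and Basic Bounds (Theorems~\ref{thm:refined} and~\ref{thm:basic})}

Take
\[
\eta=\kappa^{-2}\wedge\frac{N}{c_0\Lambda^8t}.
\]
Since $2r+\gamma\ge1$, we have $t\le N$. Thus $\eta\simeq1$ and $\eta t\simeq T$.

If $m\le t$, then $b=1$ and $K=m$. Otherwise $m/t\le b\le2m/t$, and $t/4\le K\le t$. In both cases $(m\wedge t)/4\le K\le t$. The hypotheses of Theorem~\ref{thm:general} therefore hold, and its bound is $\lesssim T^{-2r}+T^\gamma/N=2N^{-2r/(2r+\gamma)}$. This proves Theorem~\ref{thm:refined}.

Assumptions~\ref{ass:feat} and~\ref{ass:att} imply Assumption~\ref{ass:source} with $r=1/2$, $\gamma=1$, $Q=\kappa$ and $\|g\|_\rho\le\|\fH\|_{\mathcal H}$. This gives Theorem~\ref{thm:basic}.\qed

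\subsection{Full Batch (Theorem~\ref{thm:full})}

We use the errors $e_s$ of Section~\ref{app:decomp}, but no blocks. Now $\Delta_{s,v}=\Delta_v$ does not depend on $s$, and \eqref{eq:e} gives
\begin{equation}\label{eq:duh}
e_s=\eta\sum_{i=1}^s(P_{s-1}\cdots P_{s-i})(I-\eta C)^{i-1}(\xi_{s-i}-\Delta e_{s-i}).
\end{equation}
For an integer $1\le h\le t$ and $\mu=1/(\eta h)$,
\begin{equation}\label{eq:log}
\eta\sum_{i=1}^h\|C_\mu(I-\eta C)^{i-1}\|\le2+\log h\le\Lambda .
\end{equation}
For each agent, apply (I1) to $\pm\sqrt{\lambda\Lambda/(\kappa^2m)}\,C_\lambda^{-1/2}(\phi_i\phi_i^\top-C)C_\l
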